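# Mixture Step Sizes for SGD: Noise Adaptivity without log T, and the Price of an Unknown PL Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth functions that satisfy the Polyak-Łojasiewicz (PL) condition, Stochastic Gradient Descent (SGD) with exponential step sizes needs neither the noise level nor the PL constant. In exchange, it loses a logarithm of the horizon $T$ both in its linear rate and in its $1/T$ term. We introduce *mixture step sizes*, which use the same information and remove both losses. The linear rate has the optimal order. The noise term exceeds the minimax one by a factor $O(\ln\kappa\,(\ln\ln\kappa)^2)$, where $\kappa$ is the condition number, uniformly in $T$.

We then determine all attainable factors up to a constant: predetermined step sizes can achieve a factor $\rho(\kappa)$ if and only if $\sum_j 1/\rho(2^j)<\infty$. The lower bound allows arbitrary real step sizes. Finally, we show that momentum, averaging and mini-batching cannot help much, since every method with predetermined coefficients satisfies $\sum_j 1/(\rho(2^j)\ln\rho(2^j))<\infty$.

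## 1 Introduction

SGD is commonly run with a step size schedule that is fixed before the first gradient is computed. The best schedule depends on the noise in the gradients and on the geometry of the objective, and both are hard to estimate in advance. It is therefore natural to ask how well one schedule can serve many problems.

Li, Zhuang, and Orabona (2021) studied this question for $L$-smooth, $\mu$-PL functions and stochastic gradients of variance at most $a\|\nabla f\|^2+b$. Their main theorem concerns the step size $\eta_0\alpha^t$, with $\eta_0=1/(L(1+a))$ and $\alpha=(\beta/T)^{1/T}$. For constant $\beta$, it gives

$$
\mathbb E f(\boldsymbol x_{T+1})-f^\star
=O\left(\exp\Big(-\frac{c\,\mu\eta_0T}{\ln T}\Big)\big(f(\boldsymbol x_1)-f^\star\big)+\ln^2 T\cdot\frac{Lb}{\mu^2T}\right),
$$

where $c>0$ is a constant. The schedule uses neither $\mu$ nor $b$. Jiang et al. (2024) reduced $\ln^2T$ to $\ln T$, which is the best guarantee we know for a schedule with this information. The term $Lb/(\mu^2T)$ is now known to be minimax optimal (Masiha et al., 2026; Ou and Wang, 2026). What remains is to find how much a schedule must lose for not knowing the problem.

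We answer this question up to absolute constants. With $\kappa=L/\mu$, our contributions are the following.

- **A schedule with no $\ln T$.** Using only $L$, $a$ and $T$, the last iterate of plain SGD achieves
$$
\exp\Big(-\frac{\mu\eta_0T}{2}\Big)\big(f(\boldsymbol x_1)-f^\star\big)+O\big(\ln\kappa\,(\ln\ln\kappa)^2\big)\cdot\frac{Lb}{\mu^2T}.
$$
The factor in the second term is also never larger than $O(\ln T)$.
- **A characterization of all schedules.** Let $\rho_j$ be the factor that multiplies $Lb/(\mu^2T)$ when $\kappa=2^j$. The condition $\sum_j1/\rho_j\le1/2$ is sufficient, and $\sum_j1/\rho_j\le256$ is necessary. The lower bound also shows that no sharper analysis of the exponential or cosine step size could give our rate.
- **A lower bound beyond SGD.** Every method that combines its stochastic gradients with predetermined scalar coefficients satisfies $\sum_j1/(\rho_j\ln\rho_j)=O(1)$.

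Section 2 reviews earlier work, and Section 3 gives the assumptions and the schedule. Section 4 contains the theorems and the main proofs. The Appendix contains the remaining proofs.

## 2 Related Work

**SGD with the PL condition.** The condition is due to Polyak (1963) and Łojasiewicz (1963). Karimi et al. (2016) obtained an $O(1/T)$ rate for SGD. Khaled and Richtárik (2023) combined this rate with a linear one, using a constant phase followed by a polynomial decay. Both schedules require $\mu$. Jastrzębski (2026) avoids $\mu$ by choosing batch sizes from the observed gradients and a bound on the variance. Such feedback rules lie outside the classes covered by our lower bounds.

**Exponential and cosine step sizes.** After Li et al. (2021), Vaswani et al. (2022) studied exponential step sizes with acceleration and with unknown smoothness. The rate $O(\ln T/T)$ was proved by Wang et al. (2021) under strong convexity, and by Jiang et al. (2024) under the PL condition. For the cosine step size, Li et al. (2021) proved $O(T^{-2/3})$. Jiang et al. (2024) improved this to $1/T$ up to a logarithmic factor, by a special choice of the initial step size.

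**Schedules for quadratics.** Ge et al. (2019) analyzed step decay for least squares. The construction closest to ours is Eigencurve (Pan et al., 2022), which divides the iterations among dyadic ranges of a known Hessian spectrum. We share the idea of giving each scale of curvature its own budget. Here the budgets hedge against an unknown constant, and the objective is non-convex. On quadratics, iterate averaging removes the need to know the curvature (Polyak and Juditsky, 1992). Theorem 4 shows that this does not extend to the PL class.

**Lower bounds.** Yue et al. (2023) proved that $\Omega(\kappa\ln(1/\epsilon))$ exact gradients are needed under the PL condition. Masiha et al. (2026) and Ou and Wang (2026) proved the stochastic bound $\Omega(Lb/(\mu^2\epsilon))$. These results treat one known $\mu$ at a time. Costs of missing information were studied by Arjevani and Shamir (2016) for oblivious methods on convex problems, and by Carmon and Hinder (2024) for unknown distance and Lipschitz parameters. Our constructions borrow three devices: a new noise direction in each round (Drori and Shamir, 2020), chain functions (Carmon et al., 2020), and Bernoulli masking of the next coordinate (Arjevani et al., 2023).

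## 3 Problem Set-up

**Notation.** Vectors are bold, norms are Euclidean, and $(v)_+=\max\{v,0\}$. We write $\mathbb E_t$ for the expectation given the history before round $t$, and $\Delta_t=\mathbb Ef(\boldsymbol x_t)-f^\star$. Inside $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, logarithms are truncated below at $1$. For step sizes $\eta_1,\dots,\eta_T$ and $0\le t\le T$, let

$$
P_t(\lambda)=\prod_{s=t+1}^T(1-\lambda\eta_s),\qquad\text{so that } P_T(\lambda)=1 .
$$

**Setting and Assumptions.** We minimize $f:\mathbb R^d\to\mathbb R$ with finite infimum $f^\star$. From a given $\boldsymbol x_1$, SGD computes $\boldsymbol x_{t+1}=\boldsymbol x_t-\eta_t\boldsymbol g_t$ for $t=1,\dots,T$. The assumptions are those of Li et al. (2021).

- **(A1)** $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
- **(A2)** $\|\nabla f(\boldsymbol x)\|^2\ge2\mu(f(\boldsymbol x)-f^\star)$ for all $\boldsymbol x$, where $0<\mu\le L$.
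- **(A3)** $\mathbb E_t\boldsymbol g_t=\nabla f(\boldsymbol x_t)$ and $\mathbb E_t\|\boldsymbol g_t-\nabla f(\boldsymbol x_t)\|^2\le a\|\nabla f(\boldsymbol x_t)\|^2+b$, where $a,b\ge0$.

We set $\kappa=L/\mu$ and $\mu_j=2^{-j}L$.

**Discussion on the assumptions.** The dimension is unrestricted, and the noise may depend on the round and on the past. Our lower bounds use these freedoms. Their instances have $a=0$, so they satisfy (A3) for every $a\ge0$.

**Overhead.** Fix $L$, $a$ and $T$. A method *has overhead $\rho$ at $\mu$* if, for every dimension, starting point, $b\ge0$, and problem satisfying (A1)–(A3),

$$
\Delta_{T+1}\le\frac14\Delta_1+\rho\,\frac{Lb}{\mu^2T}.\tag{1}
$$

We ask only for a constant reduction of the initial gap, which makes the lower bounds stronger.

**Mixture Step Size.** Choose $\eta_0>0$, finitely many guesses $\lambda_j\in(0,1/\eta_0]$ for the PL constant, and weights $w_j>0$ with $W=\sum_jw_j<1$. For $t=T,T-1,\dots,1$, define

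$$
\frac1{\eta_t}=\frac1{\eta_0}+T\sum_jw_j\lambda_jP_t(\lambda_j).\tag{2}
$$

The right-hand side involves only later step sizes, so the definition is explicit. Backward induction gives $0<P_t(\lambda_j)\le1$ and $0<\eta_t<\eta_0$. The step sizes decrease with $t$. With $O(\ln T)$ guesses, the whole schedule is computed in advance with $O(T\ln T)$ scalar operations.

## 4 Convergence and Adaptivity of Mixture Step Sizes

We first explain the form of (2), and then give the upper and lower bounds.

### 4.1 Noise, Curvature, and Step Sizes

Noise that enters in round $t$ is damped at a rate governed by $\mu\sum_{s>t}\eta_s$. For a given $\mu$, the decisive rounds are those in which the remaining sum of step sizes has order $1/\mu$. If there are $n$ such rounds, their step sizes have order $1/(\mu n)$, and they leave an error of order $Lb/(\mu^2n)$.

Different scales of $\mu$ need different rounds, so they compete for the budget $T$. The exponential step size divides this budget equally among about $\ln T$ scales, which explains its logarithm.

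The mixture lets us choose the division. With one guess $\lambda$ and without the term $1/\eta_0$, recursion (2) becomes $1/\eta_{t-1}=1/\eta_t-\lambda$. This is the classical $1/(\lambda t)$ decay, run over the last $wT$ rounds. In the full recursion, guess $j$ uses at most $w_jT$ rounds, and the rest of the budget pays for the linear rate.

### 4.2 Convergence Guarantees

**Theorem 1 (SGD with mixture step size).** *Assume (A1)–(A3) and $\eta_0\le1/(L(1+a))$. For every $T\ge1$ and every $j$ with $\lambda_j\le\mu$, SGD with step sizes (2) satisfies*

$$
\Delta_{T+1}\le\exp\big(-(1-W)\mu\eta_0T\big)\,\Delta_1+\frac{Lb}{2\,w_j\lambda_j\,\mu\,T}.
$$

**Choice of the weights.** Let $J=\lceil\log_2T\rceil$ and $\ell(j)=(j+2)\ln^2(j+2)$. Our default choice is

$$
\eta_0=\frac1{L(1+a)},\qquad\lambda_j=\mu_j,\qquad\frac1{w_j}=12\min\{\ell(j),\,\ell(J-j),\,J+1\},\qquad0\le j\le J.\tag{3}
$$

**Corollary 1.** *Assume (A1)–(A3) and $\kappa\le T$, and let $j=\lceil\log_2\kappa\rceil$. With (2) and (3),*

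$$
\Delta_{T+1}\le\exp\Big(-\frac{\mu T}{2L(1+a)}\Big)\Delta_1+12\min\{\ell(j),\,\ell(J-j),\,J+1\}\,\frac{Lb}{\mu^2T}.
$$

*If $\kappa>T$, the bound holds with $1$ in place of $12\min\{\cdots\}$.*

**Adaptivity to noise.** Neither $b$ nor $\mu$ appears in (3). When $b=0$, the exponent is half of the usual one for the constant step size $\eta_0$. In comparison, the exponential step sizes sum to at most $\eta_0T/\ln(T/\beta)$. When $b>0$, the rate is $O(1/T)$ on every fixed problem, because $\ell(j)=O(\ln\kappa\,(\ln\ln\kappa)^2)$ does not depend on $T$.

**Unknown $L$ and $a$.** The $O(1/T)$ rate can be kept without any problem constant, at the cost of the linear rate. Take $\eta_0=T^{-1/2}$, and take $\lambda_j=2^{-j}$ and $w_j=1/(10\ell(|j|))$ for the integers $j$ with $1/T\le2^{-j}\le\sqrt T$. Then $W\le1/2$. Once $T\ge\max\{L^2(1+a)^2,2/\mu\}$, Theorem 1 with $j=\lceil\log_2(1/\mu)\rceil$ gives

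$$
\Delta_{T+1}\le e^{-\mu\sqrt T/2}\Delta_1+10\,\ell(|j|)\,\frac{Lb}{\mu^2T}.
$$

**Optimality of the bounds.** Testing a schedule on the quadratic $\mu x^2/2$ gives a noise term that is too small by a factor of order $\kappa$. The next theorem recovers this factor for every schedule.

**Theorem 2 (A hard instance for each schedule).** *Let $0<\mu\le L$, $b\ge0$, $\Delta\ge0$ and $\eta_1,\dots,\eta_T\in\mathbb R$. There is a problem in dimension $2T+1$ that satisfies (A1)–(A3) with $a=0$ and $\Delta_1=\Delta$, on which SGD gives*

$$
\Delta_{T+1}=P_0(\mu)^2\Delta+\frac{(L+\mu)b}{4}\sum_{t=1}^T\eta_t^2P_t(\mu)^2 .
$$

This leads to a constraint that has the form of Kraft's inequality for prefix codes.

**Theorem 3 (The price of an unknown PL constant).** *Let $\mathcal J$ be a set of nonnegative integers. If SGD with predetermined real step sizes has overhead $\rho_j$ at $\mu_j$ for each $j\in\mathcal J$, then*

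$$
\sum_{j\in\mathcal J}\frac1{\rho_j}\le256 .
$$

*Conversely, let $\rho_j>0$ satisfy $\sum_{j\in\mathcal J}1/\rho_j\le1/2$, and suppose that $3(1+a)2^j\le T$ for all $j\in\mathcal J$. Then one mixture step size has overhead $\rho_j$ at every $\mu\le L$ in $[\mu_j,2\mu_j]$, for all $j\in\mathcal J$.*

Thus, up to a constant, overheads $(\rho_j)_{j\ge0}$ that do not depend on $T$ can be attained, each for all large $T$, exactly when $\sum_j1/\rho_j<\infty$. For example, $\ln\kappa\,(\ln\ln\kappa)^{1+\epsilon}$ is attainable for every $\epsilon>0$, while $\ln\kappa\,\ln\ln\kappa$ is not. If we only know that $\kappa\le\bar\kappa$, and $T\ge6(1+a)\bar\kappa$, the best uniform overhead is $\Theta(\ln\bar\kappa)$.

The proof also gives lower bounds for the two schedules of Li et al. (2021).

**Corollary 2.** *Suppose that SGD has overhead $\rho$ at some $\mu\le L$.*

1. *If $\eta_t=\eta_0(\beta/T)^{t/T}$ with $\eta_0>0$ and $1\le\beta<T$, then $\rho\ge\ln(T/\beta)/512$.*
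2. *If $\eta_t=\frac{\eta_0}2(1+\cos\frac{t\pi}T)$ with $0<\eta_0\le1/L$, then $\rho\ge(\mu\eta_0T)^{1/3}/768$.*

For fixed $\beta$ and $\eta_0$, the rates $\ln T/T$ and $T^{-2/3}$ are therefore tight for these schedules.

**Momentum, averaging, and mini-batches.** A *linear method* receives $\boldsymbol g_t$ at $\boldsymbol x_t$ for $t=1,\dots,T$ and returns $\boldsymbol x_{T+1}$, where

$$
\boldsymbol x_t=\boldsymbol x_1-\sum_{s<t}H_{t,s}\,\boldsymbol g_s\tag{4}
$$

and the real numbers $H_{t,s}$ are fixed in advance. This class contains heavy-ball and Nesterov momentum, iterate averaging, restarts and growing mini-batches, with any predetermined parameters.

**Theorem 4 (Linear methods).** *There is an absolute constant $C$ with the following property. If a linear method has overhead $\rho_j\ge2$ at $\mu_j$ for each $j$ in a set $\mathcal J\subseteq\{0,\dots,\lfloor\log_2T\rfloor\}$, then*

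$$
\sum_{j\in\mathcal J}\frac1{\rho_j\log_2\rho_j}\le C .
$$

In particular, no family of linear methods has overhead $O(\ln\kappa)$ for every $\kappa$ and all large $T$. A uniform overhead over $\kappa\le\bar\kappa\le T$ must be $\Omega(\ln\bar\kappa/\ln\ln\bar\kappa)$. By this criterion, plain SGD with equal weights in (2) is within $O(\ln\ln\bar\kappa)$ of the best linear method.

**Proofs of the Theorems.** We prove Theorems 1–3 here, using three lemmas. The lemmas, the corollaries and Theorem 4 are proved in the Appendix. The first lemma is the standard descent estimate, with its second-order term kept.

**Lemma 1.** *Assume (A1)–(A3) and $0\le\eta_t\le\eta_0\le1/(L(1+a))$. Let $q_t=1-2\mu\eta_t+\mu\eta_t^2/\eta_0$. Then $0\le q_t\le1-\mu\eta_t$ and*

$$
\Delta_{t+1}\le q_t\Delta_t+\frac{Lb}2\eta_t^2 .
$$

**Lemma 2.** *Let $0<\mu\le L$, $\gamma=\sqrt{(L-\mu)/(2\mu)}$, and*

$$
h(z,y)=\frac\mu2(z^2+y^2)-\mu\big(|z|-\gamma|y|\big)_+^2+\frac\mu2\big(|z|-2\gamma|y|\big)_+^2 .
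$$

*Then $h$ satisfies (A1) and (A2) with infimum $0$. If $y=0$, both $h$ and $\nabla h$ vanish. If $|z|=\gamma|y|$, then $\nabla h(z,y)=\mu\cdot(z,y)$ and $h(z,y)=\frac{L+\mu}4y^2$.*

**Lemma 3.** *For real $\eta_1,\dots,\eta_T$ and $0\le t\le T$, let*

$$
A_t=\max\Big\{\max_{t\le r\le T}\sum_{s>r}\eta_s,\ \Big(\sum_{s>t}\eta_s^2\Big)^{1/2}\Big\}.
$$

*Then $A_T=0$ and $0\le A_{t-1}-A_t\le|\eta_t|$. If $\mu A_t<1$, then $P_t(\mu)\ge1-\mu A_t$.*

*Proof of Theorem 1.* Let $Q_t=\prod_{s>t}q_s$. Unrolling Lemma 1 gives

$$
\Delta_{T+1}\le Q_0\Delta_1+\frac{Lb}2\sum_{t=1}^T\eta_t^2Q_t.\tag{5}
$$

We bound each term by a telescoping sum.

For the first term, multiply (2) by $\eta_t$ and use $\lambda\eta_tP_t(\lambda)=P_t(\lambda)-P_{t-1}(\lambda)$. Summing over $t$,

$$
T=\frac1{\eta_0}\sum_{t=1}^T\eta_t+T\sum_iw_i\big(1-P_0(\lambda_i)\big)\le\frac1{\eta_0}\sum_{t=1}^T\eta_t+WT .
$$

Therefore $Q_0\le\exp(-\mu\sum_t\eta_t)\le\exp(-(1-W)\mu\eta_0T)$.

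For the second term, note that all $P_t(\mu)$ are positive, since $\mu\eta_t<\mu\eta_0\le1$. As $\lambda_j\le\mu$, we have $P_t(\lambda_j)\ge P_t(\mu)\ge P_{t-1}(\mu)$. Keeping only guess $j$ in (2),

$$
1-\mu\eta_t-q_t=\mu\eta_t^2\Big(\frac1{\eta_t}-\frac1{\eta_0}\Big)\ge\mu\,Tw_j\lambda_j\,\eta_t^2\,P_{t-1}(\mu).
$$

It follows that

$$
\frac{Q_t}{P_t(\mu)}-\frac{Q_{t-1}}{P_{t-1}(\mu)}=\frac{Q_t\,(1-\mu\eta_t-q_t)}{P_{t-1}(\mu)}\ge\mu\,Tw_j\lambda_j\,\eta_t^2Q_t .
$$

The left-hand sides sum to at most $Q_T/P_T(\mu)=1$. Hence $\sum_t\eta_t^2Q_t\le1/(\mu Tw_j\lambda_j)$, and (5) gives the claim. ∎

*Proof of Theorem 2.* With $h$ from Lemma 2, let

$$
f(v,z_1,y_1,\dots,z_T,y_T)=\frac\mu2v^2+\sum_{t=1}^Th(z_t,y_t).
$$

The summands use disjoint variables, so (A1) and (A2) hold, and $f^\star=0$. Start from $v=\sqrt{2\Delta/\mu}$ and $(z_t,y_t)=(\gamma|\eta_t|\sqrt b,\,0)$. The initial gap is $\Delta$. In round $t$, add $\pm\sqrt b$, with an independent uniform sign, to the $y_t$-entry of the gradient. Then (A3) holds with $a=0$.

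Before round $t$, the pair $(z_t,y_t)$ has zero gradient and does not move. Round $t$ sends it to $(\gamma|\eta_t|\sqrt b,\,\mp\eta_t\sqrt b)$, which lies in the set $\{|z|=\gamma|y|\}$. By Lemma 2, each later round $s$ multiplies the pair by $1-\mu\eta_s$, and this keeps it in the same set. Its final contribution to $f$ is thus $\frac{L+\mu}4b\,\eta_t^2P_t(\mu)^2$. The coordinate $v$ contributes $P_0(\mu)^2\Delta$. ∎

*Proof of Theorem 3.* Suppose that SGD has overhead $\rho$ at $\mu$. Compare (1) with Theorem 2, first for $b=0$ and then for $\Delta=0$. This gives

$$
|P_0(\mu)|\le\frac12,\qquad\sum_{t=1}^T\eta_t^2P_t(\mu)^2\le\frac{4\rho}{\mu^2T}.\tag{6}
$$

By Lemma 3, the first inequality forces $A_0\ge1/(2\mu)$. So the disjoint intervals $(A_t,A_{t-1}]$ cover $I_\mu=(\frac1{4\mu},\frac1{2\mu}]$.

Let $\theta_t(\mu)\in[0,1]$ be the fraction of $(A_t,A_{t-1}]$ that lies in $I_\mu$, with $\theta_t(\mu)=0$ for an empty interval. Let $N(\mu)=\sum_t\theta_t(\mu)$. If $\theta_t(\mu)>0$, then $\mu A_t<1/2$, and so $P_t(\mu)\ge1/2$. By Lemma 3, the Cauchy–Schwarz inequality and (6),

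$$
\frac1{4\mu}=\sum_t\theta_t(\mu)(A_{t-1}-A_t)\le2\sum_t\sqrt{\theta_t(\mu)}\;|\eta_tP_t(\mu)|\le2\sqrt{N(\mu)\,\frac{4\rho}{\mu^2T}} .
$$

Equivalently,

$$
N(\mu)\ge\frac T{256\,\rho}.\tag{7}
$$

The intervals $I_{\mu_j}$ are disjoint, so $\sum_j\theta_t(\mu_j)\le1$ for each $t$. Hence $\sum_jN(\mu_j)\le T$, and summing (7) proves the first claim.

For the converse, apply Theorem 1 with $\eta_0=1/(L(1+a))$, $\lambda_j=\mu_j$ and $w_j=1/\rho_j$. For $\mu\in[\mu_j,2\mu_j]$, the coefficient of $\Delta_1$ is at most $e^{-3/2}<1/4$, and the noise term is at most $\rho_jLb/(\mu^2T)$. ∎

## 5 Conclusion

Under the PL condition, adapting to noise with an unknown PL constant need not cost a logarithm of the horizon. Mixture step sizes attain a linear rate of the optimal order together with an $O(1/T)$ noise term. The remaining cost depends on the condition number, and a Kraft-type inequality describes it up to an absolute constant.

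Two questions remain open. For general linear methods, our necessary condition has an extra factor $\log_2\rho_j$, and we do not know whether it can be removed. Also, our hard instances have dimension growing with $T$, and the price in a fixed dimension may be smaller. This work is theoretical, and we have not evaluated the schedule empirically.

## A Appendix

### A.1 The Lower Bound for Linear Methods

We use a chain in which each link has a gate. A query passes the gate only if it has reacted enough to the previous link and has not reacted too much to the noise. For a linear method, these two demands restrict each query to a limited range of noise levels.

**The function.** Fix two $C^\infty$ functions with bounded first and second derivatives:

- $\Psi:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $\Phi:\mathbb R\to[-3,3]$ satisfies $0\le\Phi'\le1$, and $\Phi(v)=v$ on $[-2,2]$.

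For $\boldsymbol u\in\mathbb R^T$, let $\chi(\boldsymbol u)=1-\Psi(\|\boldsymbol u\|^2)$. The variable is $\boldsymbol x=(v_i,\boldsymbol u_i)_{i=1}^n$, with $v_i\in\mathbb R$ and $\boldsymbol u_i\in\mathbb R^T$. With the convention $v_0=1$, define

$$
G_i(\boldsymbol x)=\Psi(v_{i-1})\chi(\boldsymbol u_i)\in[0,1],\qquad
F(\boldsymbol x)=\sum_{i=1}^n\Big(\frac12v_i^2+\frac12\|\boldsymbol u_i\|^2-G_i(\boldsymbol x)\Phi(v_i)\Big).
$$

Its derivatives are

$$
\begin{aligned}
\partial_{v_i}F&=v_i-G_i\,\Phi'(v_i)-\Psi'(v_i)\chi(\boldsymbol u_{i+1})\Phi(v_{i+1}),\\
\nabla_{\boldsymbol u_i}F&=\big(1+2\Psi(v_{i-1})\Psi'(\|\boldsymbol u_i\|^2)\Phi(v_i)\big)\boldsymbol u_i,
\end{aligned}\tag{8}
$$

where the last term of the first line is absent for $i=n$.

**Lemma 4.** *There is an absolute constant $K\ge1$, which we take to be a power of two, such that $F$ is $K$-smooth and $1/(Kn)$-PL. Moreover, $F(\boldsymbol 0)-F^\star=n/2$ and $F(\boldsymbol x)-F^\star\ge\frac12\#\{i:v_i=0\}$.*

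*Proof.* Since $|\Phi(v)|\le|v|$, each summand is at least $-1/2$. Equality holds in all of them when every $v_i=1$ and every $\boldsymbol u_i=\boldsymbol 0$, so $F^\star=-n/2$. A summand with $v_i=0$ is nonnegative, and $F(\boldsymbol 0)=0$. This proves the last two claims.

The gradient and Hessian of $\chi$ are bounded independently of $T$. Hence the Hessian of each summand is bounded by an absolute constant. Each variable occurs in at most two summands, so $F$ is $O(1)$-smooth.

For the PL condition, let $M=\sup\Psi'\ge4$ and $\delta=1/(4M)\le1/16$.

*Case 1: $\|\nabla F(\boldsymbol x)\|>\delta$.* By (8), $\|\nabla F(\boldsymbol x)-\boldsymbol x\|\le C_1\sqrt n$ for an absolute constant $C_1$. Therefore

$$
F(\boldsymbol x)-F^\star\le\frac12\|\boldsymbol x\|^2+4n\le\|\nabla F(\boldsymbol x)\|^2+(C_1^2+4)n\le\Big(1+\frac{(C_1^2+4)n}{\delta^2}\Big)\|\nabla F(\boldsymbol x)\|^2 .
$$

*Case 2: $\|\nabla F(\boldsymbol x)\|\le\delta$.* If $v_i<0$, then (8) gives $\partial_{v_i}F\le v_i$. Hence $v_i\ge-\delta$ and $\Phi(v_i)\ge-\delta$ for all $i$. The scalar that multiplies $\boldsymbol u_i$ in (8) is then at least $1/2$. So $\|\boldsymbol u_i\|\le2\delta$ and $\chi(\boldsymbol u_i)=1$.

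If $v_{i-1}>1/2$ and $v_i\le1/2$, then $G_i=1$ and $\partial_{v_i}F\le\frac12-1+M\delta=-\frac14$, which is impossible. By induction from $v_0=1$, all $v_i>1/2$. Thus $\partial_{v_i}F=v_i-\Phi'(v_i)\ge v_i-1$, and $v_i\le1+\delta$. In a neighborhood of $\boldsymbol x$ we therefore have

$$
F-F^\star=\frac12\sum_i\big((v_i-1)^2+\|\boldsymbol u_i\|^2\big)=\frac12\|\nabla F\|^2 .
$$

A sufficiently large $K$ covers smoothness and both cases. ∎

**The stochastic gradients.** Fix $p\in\{1,\frac12,\frac14,\dots\}$ and start from $\boldsymbol x_1=\boldsymbol 0$. Let $Z_t\sim\mathrm{Bernoulli}(p)$ and let $\xi_t$ be uniform signs, all independent. Let $\boldsymbol e_1,\dots,\boldsymbol e_T$ be the standard basis of $\mathbb R^T$.

Certain rounds, defined next, are called *reveals*. The *current index* $i$ in round $t$ is one plus the number of earlier reveals. If $i>n$, set $\boldsymbol g_t=\nabla F(\boldsymbol x_t)$. Otherwise, obtain $\boldsymbol g_t$ from $\nabla F(\boldsymbol x_t)$ by two changes:

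- multiply the $v_i$-entry by $Z_t/p$;
- add $\xi_t\boldsymbol e_t/\sqrt p$ to the $\boldsymbol u_i$-block.

Round $t$ is a reveal if $i\le n$, $Z_t=1$ and $G_i(\boldsymbol x_t)>0$. Let $D$ be the total number of reveals.

For a linear method, the following holds whenever the current index is $i$:

> The query and all earlier stochastic gradients vanish in the coordinates $v_k$ for $k\ge i$, and $\boldsymbol u_k$ for $k>i$.

Indeed, at such a query with $i\le n$, (8) gives

$$
\partial_{v_i}F=-G_i,\qquad\partial_{v_k}F=0\ \ (k>i),\qquad\nabla_{\boldsymbol u_k}F=\boldsymbol u_k\ \ (k\ge i),\qquad|\partial_{v_{i-1}}F-v_{i-1}|\le1\ \ (i\ge2).\tag{9}
$$

The $v_i$-entry of $\boldsymbol g_t$ is thus nonzero only at a reveal, and the statement follows by induction from (4). The gradients are unbiased, and by (9) they satisfy (A3) with $a=0$ and $b=2/p$. The output has $v_k=0$ for $k>D$, so Lemma 4 gives

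$$
F(\boldsymbol x_{T+1})-F^\star\ge\frac{n-D}2.\tag{10}
$$

**Reaction times.** Let $H$ be the strictly lower triangular $T\times T$ matrix of the coefficients in (4) with $t\le T$. The matrix $R=(I+H)^{-1}H$ is also strictly lower triangular. Since $\boldsymbol x_1=\boldsymbol 0$, equation (4) can be rewritten as

$$
\boldsymbol x_t=-\sum_{s<t}R_{t,s}(\boldsymbol g_s-\boldsymbol x_s),\qquad t\le T.\tag{11}
$$

The *reaction time* $k_t$ is the least $k\in\{1,\dots,t-1\}$ with $\sum_{s=t-k}^{t-1}|R_{t,s}|\ge1/8$. If there is no such $k$, set $k_t=\infty$. These numbers depend only on the method. Define

$$
B(p)=p\cdot\#\big\{(r,t):1\le r<t\le T,\ \ t-r\le k_t,\ \ |R_{t,r}|>p/8\big\}.
$$

**Lemma 5.** *We have $\sum_pB(p)\le4T$, where $p$ ranges over $\{1,\frac12,\frac14,\dots\}$. Moreover, for every $n$ and every such $p$,*

$$
\mathbb ED\le1+\frac n8+p\,B(p)+p\cdot\#\Big\{t:\frac1{32p}\le k_t\le\frac{8T}n\Big\}.
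$$

*Proof.* By summing a geometric series, a pair $(r,t)$ contributes at most $\min\{2,16|R_{t,r}|\}$ to $\sum_pB(p)$. Fix $t$. The pair with $t-r=k_t$, if it exists, contributes at most $2$. The pairs with $t-r<k_t$ satisfy $\sum_r|R_{t,r}|<1/8$, so together they contribute at most $2$. This proves the first claim.

Now let $r<t$ be consecutive reveals, with current indices $i-1$ and $i$. By (9), the vector $\boldsymbol g_s-\boldsymbol x_s$ has the following entries.

- In coordinate $v_{i-1}$, it is zero for $s<r$. Its absolute value is at most $1/p$ for $s=r$, and at most $1$ for $r<s<t$.
- In block $\boldsymbol u_i$, it is zero for $s\le r$, and it equals $\xi_s\boldsymbol e_s/\sqrt p$ for $r<s<t$.

Since $G_i(\boldsymbol x_t)>0$, the query $\boldsymbol x_t$ has $v_{i-1}>1/4$ and $\|\boldsymbol u_i\|^2<1/2$. With (11), these two facts give

$$
\frac{|R_{t,r}|}p+\sum_{r<s<t}|R_{t,s}|>\frac14,\qquad\sum_{r<s<t}R_{t,s}^2<\frac p2.\tag{12}
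$$

Every reveal $t$ after the first belongs to one of three groups.

1. *$t-r\le k_t$.* The first sum in (12) is less than $1/8$, so $|R_{t,r}|>p/8$. Thus $(r,t)$ is one of the $B(p)/p$ deterministic pairs in the definition of $B(p)$, and $Z_r=Z_t=1$. The expected size of this group is at most $p^2\cdot B(p)/p=p\,B(p)$.
2. *$t-r>k_t>8T/n$.* The gaps between consecutive reveals sum to at most $T$, so this group has at most $n/8$ elements.
3. *$t-r>k_t$ and $k_t\le8T/n$.* The Cauchy–Schwarz inequality and (12) give $1/64\le k_t\sum_{s=t-k_t}^{t-1}R_{t,s}^2\le k_t\,p/2$. Hence $1/(32p)\le k_t\le8T/n$. Each round with such a reaction time is a reveal with probability at most $p$.

Adding the three bounds and the first reveal proves the second claim. ∎

*Proof of Theorem 4.* Multiplying the objective and the stochastic gradients by a positive constant, and dividing the coefficients in (4) by the same constant, leaves the overhead unchanged. So we may assume $L=K$.

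For $j\in\mathcal J$, let $n_j=2^j/K^2$, so that $\mu_j=1/(Kn_j)$. Let $p_j$ be the integer power of two with

$$
\frac{16K^3\rho_jn_j}T\le p_j<\frac{32K^3\rho_jn_j}T .
$$

*Step 1: extreme indices.* There are $O(1)$ indices with $n_j<8$, and each contributes at most $1/2$ to the sum in the theorem. An index with $p_j>1$ has $1/\rho_j<32K2^j/T$. Since $2^j\le T$, such indices contribute at most $64K$ in total. We discard both kinds. For the remaining indices, $n_j\ge8$ is an integer and $p_j\le1$.

*Step 2: one index.* Run the method on $F$ with $n=n_j$ and $p=p_j$. By (1) and Lemma 4,

$$
\Delta_{T+1}\le\frac{n_j}8+\frac{2K^3\rho_jn_j^2}{p_jT}\le\frac{n_j}4 .
$$

So (10) gives $\mathbb ED\ge n_j/2$. Let $N_j=\#\{t:1/(32p_j)\le k_t\le8T/n_j\}$, and define $\tau_j$ by $2^{\tau_j}=256\,Tp_j/n_j$. Lemma 5 and $n_j\ge8$ imply

$$
B(p_j)+N_j\ge\frac{n_j}{4p_j}=64\,T\,2^{-\tau_j}.\tag{13}
$$

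By the choice of $p_j$, we have $2^{12}K^3\rho_j\le2^{\tau_j}<2^{13}K^3\rho_j$. Since $\rho_j\ge2$, it is enough to bound $\sum_j2^{-\tau_j}/\tau_j$ by an absolute constant.

*Step 3: a covering argument.* Associate with $j$ the interval $[j,j+\tau_j]$. The number $N_j$ counts the rounds with finite $k_t$ for which $\log_2(8K^2T/k_t)$ lies in this interval. The right endpoint of the interval equals $\log_2(256K^2Tp_j)$.

Repeatedly select a shortest remaining interval, and remove it together with all remaining intervals that meet it. The selected intervals are disjoint, so their counts $N_j$ sum to at most $T$. Their right endpoints differ, so their values $p_j$ are distinct, and their values $B(p_j)$ sum to at most $4T$ by Lemma 5. From (13),

$$
\sum_{j\text{ selected}}2^{-\tau_j}\le\frac5{64}.
$$

If the interval of $m$ is removed when $j$ is selected, then $\tau_m\ge\tau_j$. The two intervals meet, so also $\tau_m\ge|m-j|$. Summing over these $m$, including $j$ itself, and using $\tau_j\ge12$,

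$$
\sum_m\frac{2^{-\tau_m}}{\tau_m}\le\frac1{\tau_j}\sum_{k\in\mathbb Z}2^{-\max\{\tau_j,|k|\}}\le\frac{2\tau_j+5}{\tau_j}\,2^{-\tau_j}\le3\cdot2^{-\tau_j}.
$$

Every interval is removed once, so $\sum_j2^{-\tau_j}/\tau_j\le15/64$. ∎

### A.2 Proofs in Section 4

*Proof of Lemma 1.* By (A3), $\mathbb E_t\|\boldsymbol g_t\|^2\le(1+a)\|\nabla f(\boldsymbol x_t)\|^2+b$. Smoothness and $L(1+a)\le1/\eta_0$ then give

$$
\mathbb E_tf(\boldsymbol x_{t+1})\le f(\boldsymbol x_t)-\Big(\eta_t-\frac{\eta_t^2}{2\eta_0}\Big)\|\nabla f(\boldsymbol x_t)\|^2+\frac{Lb}2\eta_t^2 .
$$

The coefficient in parentheses is nonnegative, so we can apply (A2) and take expectations. Finally, $\eta_t\le\eta_0$ gives $q_t\le1-\mu\eta_t$, and $1/\eta_0\ge\mu$ gives $q_t\ge(1-\mu\eta_t)^2\ge0$. ∎

*Proof of Lemma 2.* If $\mu=L$, then $\gamma=0$ and $h=Ly^2/2$, and all claims are immediate. Let $\mu<L$. Since $\mu(1+2\gamma^2)=L$, the function $h$ is a quadratic form on each sector of the following regions.

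| Region | $h(z,y)$ | Hessian eigenvalues |
|---|---|---|
| $\lvert z\rvert\le\gamma\lvert y\rvert$ | $\frac\mu2(z^2+y^2)$ | $\mu,\ \mu$ |
| $\gamma\lvert y\rvert\le\lvert z\rvert\le2\gamma\lvert y\rvert$ | $\frac\mu2(z^2+y^2)-\mu(\lvert z\rvert-\gamma\lvert y\rvert)^2$ | $\mu,\ -L$ |
| $2\gamma\lvert y\rvert\le\lvert z\rvert$ | $\frac L2y^2$ | $0,\ L$ |

In the middle row, the second eigenvalue is $\mu-2\mu(1+\gamma^2)=-L$.

The forms on adjacent sectors differ by a multiple of the square of a linear function that vanishes on their common boundary. Hence $h$ is continuously differentiable. Its gradient is piecewise linear with slopes of norm at most $L$, which proves (A1).

In the middle region, $0\le|z|-\gamma|y|\le|z|/2$. So $h\ge0$ everywhere, and its infimum is $0$. On each sector, write $h(\boldsymbol x)=\frac12\boldsymbol x^\top S\boldsymbol x$. Every eigenvalue $\lambda$ in the table satisfies $\lambda^2\ge\mu\lambda$. Therefore $\|\nabla h(\boldsymbol x)\|^2=\boldsymbol x^\top S^2\boldsymbol x\ge2\mu h(\boldsymbol x)$, which proves (A2).

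The claim for $y=0$ follows from the last row. The claims for $|z|=\gamma|y|$ follow from the first row and $\frac\mu2(1+\gamma^2)=\frac{L+\mu}4$. ∎

*Proof of Lemma 3.* Both expressions in the definition of $A_t$ vanish at $t=T$. In passing from $t$ to $t-1$, each increases by an amount between $0$ and $|\eta_t|$, and so does their maximum.

For every integer $m\ge1$, we have $\sum_{s>t}\eta_s^m\le A_t^m$. For $m=1$ this follows from the first expression, and for $m\ge2$ from the second. If $\mu A_t<1$, then $\mu|\eta_s|<1$ for all $s>t$, and

$$
-\ln P_t(\mu)=\sum_{m\ge1}\frac{\mu^m}m\sum_{s>t}\eta_s^m\le\sum_{m\ge1}\frac{(\mu A_t)^m}m=-\ln(1-\mu A_t).
$$

This proves the last claim. ∎

*Proof of Corollary 1.* By the integral test,

$$
\sum_{j\ge0}\frac1{\ell(j)}\le\frac1{2\ln^22}+\frac1{\ln2}<\frac52 .
$$

Hence $W\le(\frac52+\frac52+1)/12=\frac12$. If $\kappa\le T$, then $j\le J$ and $\mu/2<\lambda_j\le\mu$, so Theorem 1 gives the claim.

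If $\kappa>T$, the bound on $Q_0$ in the proof of Theorem 1 still holds. Since $\eta_t\le1/L$ and $Q_t\le1$, the second term of (5) is at most $bT/(2L)\le Lb/(\mu^2T)$. ∎

*Proof of Corollary 2.* For nonnegative step sizes, $A_t=\sum_{s>t}\eta_s$. By (7), it is enough to bound $N(\mu)$ from above.

For the exponential step size, let $\alpha=(\beta/T)^{1/T}<1$. Then $A_t\le\alpha A_{t-1}$, so at most $1+\ln2/\ln(1/\alpha)$ of the points $A_t$ lie in $I_\mu$. The number of intervals $(A_t,A_{t-1}]$ that meet $I_\mu$ is larger by at most one. Using $\ln(T/\beta)\le T/e$,

$$
N(\mu)\le2+\frac{T\ln2}{\ln(T/\beta)}\le\frac{2T}{\ln(T/\beta)} .
$$

For the cosine step size, $\eta_{T-i}=\eta_0\sin^2\frac{i\pi}{2T}\ge\eta_0i^2/T^2$. Hence $A_{T-k}\ge\eta_0(k-1)^3/(3T^2)$ for $k\ge1$. Round $T$ contributes nothing to $N(\mu)$, because $\eta_T=0$. Round $T-k$ contributes only if $A_{T-k}<1/(2\mu)$. Since $\mu\eta_0\le1$,

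$$
N(\mu)\le1+\Big(\frac{3T^2}{2\mu\eta_0}\Big)^{1/3}\le3\Big(\frac{T^2}{\mu\eta_0}\Big)^{1/3}.
$$

Substituting these two estimates in (7) proves the corollary. ∎
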